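# The Number of Strong Boxes and its Application to the Maximum Box Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $p$ positive and $q$ negative points in $\mathbb R^n$, the weighted maximum box problem can be solved by inspecting $p^{2n}$ candidates. The candidates that no such list can omit are the *strong* boxes. We show that for fixed $n$ and fixed $\gamma\ge1$, a data set with $q\le p^\gamma$ has $O(p^{2n\gamma/(\gamma+1)})$ homogeneous strong boxes. We construct data sets attaining this order whenever the integer $\gamma+1$ is a proper divisor of $2n$. For the other integers $\gamma<n$, the two exponents differ by less than one. Both results extend, uniformly in $r$, to boxes containing up to $r$ negative points. The construction also gives unconditional lower bounds for the branch-and-bound method of Eckstein, Hammer, Liu, Nediak and Simeone, and a lower bound for arbitrary algorithms under the Strong Exponential Time Hypothesis.

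## 1 Introduction

A *box* is a product of $n$ closed intervals. In the logical analysis of data, one looks for boxes that contain many points of a positive set $X^+\subset\mathbb R^n$ and are *homogeneous*, that is, disjoint from a negative set $X^-$. Those whose set of positive points cannot be enlarged are called *strong* [13].

Eckstein, Hammer, Liu, Nediak and Simeone [9] introduced the *maximum box problem*, which asks for a homogeneous box containing the largest number, or weight, of positive points. They proved it polynomial in fixed dimension by exhibiting $|X^+|^{2n}$ candidates, and gave a branch-and-bound algorithm for it. They also proposed a version in which the box may contain $r$ negative points.

Let $p=|X^+|$ and $q=|X^-|$. Two ways of shortening the list of candidates are known. First, $q$ points determine $O(q^n)$ maximal empty boxes, and this is tight [2, 8, 15]. Backer and Keil [2] base their maximum box algorithm on this fact. Second, an $n$-dimensional array of side $k$ has $\Theta(k^{2n-2})$ maximal empty boxes in the worst case [10]. Together these give $O(\min\{q^n,p^{2n-2}\})$ strong boxes, which is to our knowledge the best previous estimate. As soon as $q\ge p^2$, it saves only a factor $p^2$ over the list in [9].

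In this paper, we show that the two class sizes constrain the number of strong boxes jointly. If $q=p^\gamma$, with $n$ and $\gamma\ge1$ fixed, this number is

$$O\big(p^{2n\gamma/(\gamma+1)}\big)=O(h^n),\qquad\text{where }\log h\text{ is the harmonic mean of }\log p\text{ and }\log q .$$

This improves both earlier bounds whenever $1<\gamma<n-1$. Our examples show that it is exact, up to a constant factor, whenever $\gamma+1$ is a proper divisor of $2n$. For instance, if $q=p^2$ and $3\mid n$, the worst case is $\Theta(p^{4n/3})$. For $\gamma=1$ and $\gamma=n-1$ we recover the two known tight bounds. Under the same divisibility condition, we also obtain the exact order when $r$ negative points are allowed.

Section 2 fixes the terminology and states the two main results. Section 3 constructs the examples, and Section 4 proves the upper bound by an encoding argument. Section 5 discusses non-integer $\gamma$ and related counting problems.

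Finally, Section 6 turns to algorithms. It shows in particular that, with $q=\Theta(p^{n-1})$, the method of [9] can require $\Omega(p^{2n-4})$ subproblems, even with the linear programming bound left there for future study. It also complements the known exclusion of running time $(p+q)^{o(n)}$ under the Exponential Time Hypothesis [11] by a conditional result on the coefficient 2 in the exponent of $p^{2n}$.

## 2 Terminology and main results

A box $[\mathbf l,\mathbf u]$ is *spanned* if it is the smallest box containing some nonempty subset of $X^+$. Its *error* is the number of negative points it contains, and it is *$r$-homogeneous* if its error is at most $r$. We consider the

**Weighted Maximum $r$-Homogeneous Box Problem:** Given positive weights on $X^+$, find an $r$-homogeneous box whose positive points have the largest total weight.

The maximum box problem is the case of unit weights and $r=0$. It suffices to consider spanned boxes.

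We call a spanned box *strong* if every spanned box properly containing it has larger error. Let $N_r$ denote the number of strong boxes of error at most $r$. This number is the length of the shortest possible candidate list, in the following sense.

**Proposition 1.** *A spanned box that is optimal for some weights and some error bound is strong. Conversely, a strong box of error $s$ is the only optimal spanned $s$-homogeneous box for suitable weights.*

*Proof.* A properly larger spanned box contains an additional positive point, which gives the first claim. For the second, let $B$ be strong with error $s$. Give weight $p$ to the positive points in $B$, and weight 1 to the others. An optimal spanned box contains all of $B\cap X^+$, and hence contains $B$. Its error is at most $s$, so it equals $B$. □

Throughout, $R=r+1$, logarithms are binary, and $y^+=\max\{y,0\}$ for a number $y$. Implied constants may depend on $n$ and $\gamma$, but not on $r$ or $t$. Our main results are the next two statements.

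**Proposition 2.** *Fix integers $1\le\gamma<n$, and let $M=\lceil 2n/(\gamma+1)\rceil$. For all integers $r\ge0$ and $t\ge1$ there are disjoint sets $X^+,X^-\subset\mathbb R^n$ with*

$$p=\Theta(Rt),\qquad q=\Theta(Rt^\gamma),\qquad N_r=\Omega\big(R^{2n}t^{2n-M}\big).$$

*For $r=0$, these sets have $\Omega(t^{2n-M})$ spanned maximum boxes.*

**Proposition 3.** *Fix $n$ and a real number $\gamma\ge1$, and let $r\ge0$ and $t\ge1$. Suppose that $q\le Rt^\gamma$ and that each coordinate takes at most $Rt$ distinct values on $X^+$, as happens if $p\le Rt$. Then*

$$N_r=O\big(R^{2n}t^{2n\gamma/(\gamma+1)}\big).\tag{1}$$

Constant factors in the hypotheses of Proposition 3 can be absorbed into $t$. The two propositions therefore match when $\gamma+1$ is a proper divisor of $2n$. For the other integers $\gamma<n$, their exponents of $t$ differ by less than one.

## 3 Data sets with many strong boxes

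We prove Proposition 2 by dividing the $2n$ faces of a box into groups, and using negative points to limit the total extent of each group. The examples in [2, 8] couple the faces in pairs, and the order of magnitude in [10] corresponds to two groups of $n$ faces. We allow any group size, and add a finer scale to account for errors.

Let $\mathbf d_j=\mathbf e_j$ and $\mathbf d_{n+j}=-\mathbf e_j$ for $j=1,\dots,n$. Partition $\{1,\dots,2n\}$ into $M$ *groups* of $\gamma+1$ consecutive indices, the last possibly smaller. Since $\gamma+1\le n$, no group contains two opposite directions. For a group $G$ and a nonnegative vector $\mathbf z\in\mathbb R^G$, put

$$\langle\mathbf z\rangle=\sum_{f\in G}z_f\mathbf d_f,\qquad \Delta_G=\Big\{\mathbf y\in\mathbb Z_{\ge0}^G:\ \sum_{f\in G}y_f=t\Big\}.$$

Note that $|\Delta_G|=\Theta(t^{|G|-1})$. Let $w=\lfloor r/(2n)\rfloor+1$, so that $R/(2n)\le w\le R$, and let $K=w(t+1)-1$. Define

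$$X^+=\{s\,\mathbf d_f:\ 1\le f\le 2n,\ s=0,\dots,K\},$$

$$X^-=\big\{\langle w\mathbf y+(s-\tfrac12)\mathbf e_f\rangle:\ G\text{ a group},\ \mathbf y\in\Delta_G,\ f\in G,\ s=1,\dots,w\big\}.$$

These sets have the required sizes. They are disjoint, because every negative point has a non-integer coordinate.

For $\mathbf x\in\{0,\dots,K\}^{2n}$, let

$$B(\mathbf x)=\prod_{j=1}^n[-x_{n+j},x_j].$$

These are exactly the spanned boxes containing the origin. The box $B(\mathbf x)$ contains $1+\sum_f x_f$ positive points. It contains the point $\langle\mathbf z\rangle$ of group $G$ if and only if $\mathbf z\le\mathbf x_G$, where $\mathbf x_G$ is the restriction of $\mathbf x$ to $G$.

Consider $\mathbf x=w\mathbf y+\mathbf z$, where $\mathbf y_G\in\Delta_G$ for every group and $\mathbf z\in\{0,\dots,w-1\}^{2n}$. If $\mathbf y'\in\Delta_G$ and $w\mathbf y'+(s-\frac12)\mathbf e_f\le\mathbf x_G$, then $\mathbf y'\le\mathbf y_G$. Both vectors have sum $t$, so they are equal. The negative points in $B(\mathbf x)$ are thus those with $\mathbf y'=\mathbf y_G$ and $s\le z_f$. The error of $B(\mathbf x)$ is therefore

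$$\sum_f z_f\le 2n(w-1)\le r .$$

A properly larger spanned box increases some $x_f$, and so acquires the negative point with $\mathbf y'=\mathbf y_G$ and $s=z_f+1$, where $G$ is the group of $f$. Hence $B(\mathbf x)$ is strong, and

$$N_r\ge w^{2n}\prod_G|\Delta_G|=\Omega\big(R^{2n}t^{2n-M}\big).$$

Now let $r=0$, so that $w=1$ and $K=t$. Then $B(\mathbf x)$ is homogeneous if and only if $\sum_{f\in G}x_f\le t$ for every group. A spanned box that misses the origin lies on a single ray and contains at most $t$ positive points. The optimal value is therefore $1+Mt$, and the spanned maximum boxes are exactly

$$B(\mathbf x)\quad\text{with}\quad\mathbf x_G\in\Delta_G\ \text{ for every group }G.\tag{2}$$

This proves Proposition 2.

## 4 Upper bound analysis

In the boxes (2), each face is determined by $\gamma$ others. We show that a similar redundancy is present in every data set, among the binary digits of the faces.

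The argument draws on several known ideas. Replacing inequalities by equalities of binary prefixes is the principle of range trees, and is used for join queries in [1]. Omitting forced values along a random order is the method of the satisfiability coding lemma of Paturi, Pudlák and Zane [16]. The fraction $\gamma/(\gamma+1)$ is familiar as the optimal rate of a code in which each symbol is determined by $\gamma$ others [12]. The factor $R^{2n}$ is what random sampling [7] would suggest, although sampling the negative points would divide only $q$ by $R$, and not $p$.

We also use Shearer's inequality [6] in its weighted form. Let $Y\subseteq\{0,1\}^U$ be nonempty, and give nonnegative weights $\omega_i$ to sets $U_i\subseteq U$ so that each element of $U$ is covered with total weight at least 1. Then $|Y|\le\prod_i|Y_i|^{\omega_i}$, where $Y_i$ is the projection of $Y$ on $U_i$.

Now take arbitrary sets $U_1,\dots,U_D\subseteq U$, give each of them weight $\mu\ge0$, and make up any shortfall with singletons. This yields

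$$\log|Y|\le\mu\sum_{i=1}^D\log|Y_i|+\sum_{e\in U}\big(1-\mu\,d(e)\big)^+,\qquad d(e)=|\{i:e\in U_i\}|.\tag{3}$$

### 4.1 Grid representation

Consider a list of $Q\ge1$ vectors in $\{0,\dots,2^L-1\}^D$, called *obstacles*, with repetitions allowed. The *depth* of $\mathbf x\in\mathbb Z_{\ge1}^D$ is the number of obstacles $\mathbf b$ with $b_j<x_j$ for all $j$. An obstacle $\mathbf b$ *blocks $\mathbf x$ in direction $i$* if

$$b_i=x_i\qquad\text{and}\qquad b_j<x_j\ \text{ for all }j\ne i .$$

Such an obstacle exists exactly when $\mathbf x+\mathbf e_i$ has larger depth than $\mathbf x$. We call $\mathbf x$ *blocked* if it is blocked in every direction. The coordinates of a blocked vector are less than $2^L$.

**Proposition 4.** *Fix $D$ and a real number $g\ge2$, and put $\lambda=(1-1/g)^2$ and $\mu=1/g^2$. For every integer $\rho$ with $0\le\rho<L$, the number of blocked vectors of depth less than $2^\rho$ is at most*

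$$C\Big(2^\rho\,\big(2^{L-\rho}\big)^{\lambda}\,\big(Q/2^{\rho}\big)^{\mu}\Big)^{D},\tag{4}$$

*where $C$ depends only on $D$ and $g$.*

Let us first deduce Proposition 3. Put $D=2n$. Let $V_j$ be the set of $j$th coordinates of the positive points, and let $k_j=k_{n+j}=|V_j|$. Represent a pair $(\mathbf l,\mathbf u)$ with $l_j,u_j\in V_j$ by the vector $\mathbf x$ in $\Gamma=\prod_{i=1}^D\{1,\dots,k_i\}$ given by

$$x_j=|\{v\in V_j:v\le u_j\}|,\qquad x_{n+j}=|\{v\in V_j:v\ge l_j\}|.$$

Represent a negative point $\mathbf a$ by the obstacle $\mathbf b$ given by

$$b_j=|\{v\in V_j:v<a_j\}|,\qquad b_{n+j}=|\{v\in V_j:v>a_j\}|.$$

Then $\mathbf l\le\mathbf a\le\mathbf u$ if and only if $b_i<x_i$ for all $i$, so depth equals error. Add the $D$ *artificial* obstacles $k_i\mathbf e_i$. They change no depth in $\Gamma$, and the $i$th of them blocks in direction $i$ every $\mathbf x\in\Gamma$ with $x_i=k_i$.

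Given a strong box $B$, increase its vector within $\Gamma$ for as long as this is possible without changing the depth. The result is a blocked vector, representing a box $B^*\supseteq B$ of the same error. The box spanned by $B^*\cap X^+$ lies between $B$ and $B^*$, so it too has this error, and therefore equals $B$. Thus distinct strong boxes give distinct blocked vectors.

Apply Proposition 4 with

$$g=\gamma+1,\qquad \rho=\lceil\log R\rceil,\qquad L=\rho+\lceil\log t\rceil+1,\qquad Q=q+D .$$

We have $k_i<2^L$, $r<2^\rho<2R$, $2^{L-\rho}\le4t$, and $Q/2^\rho\le(D+1)t^\gamma$. Since $\lambda+\gamma\mu=\gamma/(\gamma+1)$, the bound (4) gives (1).

It remains to prove Proposition 4.

### 4.2 Types

Write each coordinate with $L$ bits, the most significant first. The *position* $(j,s)$ is the place of the $s$th bit of coordinate $j$, and *column* $j$ consists of the $L$ positions of that coordinate.

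For every blocked vector $\mathbf x$ and every direction $i$, choose one blocking obstacle $\mathbf b$. For $j\ne i$, let $T_{ij}$ be the index of the first bit in which $b_j$ and $x_j$ differ. Since $b_j<x_j$, this bit is 0 in $b_j$ and 1 in $x_j$. Put $T_{ii}=L$. We call the matrix $T$ the *type* of $\mathbf x$.

Fix a type $T$ for which the set $Z$ of blocked vectors of type $T$ and depth less than $2^\rho$ is nonempty. Define

$$A_i=\{(j,s):s\le T_{ij}\},\qquad \kappa(e)=|\{i:e\in A_i\}| .$$

The set $A_i$ contains all of column $i$. Hence $1\le\kappa(e)\le D$ for every position $e$.

**Proposition 5.** *For every direction $i$, the following hold.*

*(i) The vectors of $Z$ have at most $Q$ distinct restrictions to $A_i$.*

*(ii) Among vectors of $Z$ that agree on the part of $A_i$ outside column $i$, the $i$th coordinate takes at most $2^\rho$ values.*

*Proof.* Let $\mathbf b$ be the obstacle chosen for $\mathbf x\in Z$ and direction $i$. Then $x_i=b_i$. For $j\ne i$, the first $T_{ij}$ bits of $x_j$ are the first $T_{ij}-1$ bits of $b_j$ followed by a 1. So $\mathbf b$ determines $\mathbf x$ on $A_i$, which proves (i).

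For (ii), let $\mathbf x^0,\dots,\mathbf x^s\in Z$ agree as stated, with $x^0_i<\dots<x^s_i$. Let $\mathbf b^h$ be the obstacle chosen for $\mathbf x^h$ and direction $i$, where $h<s$. For $j\ne i$, the numbers $x^h_j$ and $x^s_j$ share their first $T_{ij}$ bits, so $b^h_j<x^s_j$. Also $b^h_i=x^h_i<x^s_i$. The obstacles $\mathbf b^0,\dots,\mathbf b^{s-1}$ have distinct $i$th coordinates, and all count toward the depth of $\mathbf x^s$. Thus $s<2^\rho$. □

Let $\operatorname{rank}_i(\mathbf x)\in\{0,\dots,2^\rho-1\}$ be the rank of $x_i$ among the values in (ii). As $Z$ is fixed, this rank depends only on the restriction of $\mathbf x$ to $A_i$.

### 4.3 Encoding in a random order

Put $H=L-\rho$. The first $H$ positions of each column are *head* positions, and the last $\rho$ are *tail* positions.

The next estimate balances two effects. A head bit lying in few of the sets $A_i$ can often be left out of an encoding, by part (ii) above. A bit lying in many of them costs little in (3), by part (i).

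**Proposition 6.** *Let $0<\mu\le\frac12$ and $\psi(\kappa)=(1-1/\kappa)(1-\mu\kappa)^+$. If $\sigma$ is the number of tail positions $e$ with $\kappa(e)\ge2$, then*

$$\log|Z|\le\mu D\log Q+\sum_{e\text{ head}}\psi(\kappa(e))+(1-\mu)D\rho-\frac{\mu\sigma}{2}.\tag{5}$$

*Proof.* Fix an order of the $D$ columns. Let $\tau_j$ be the maximum of $T_{ij}$ over the columns $i$ preceding $j$, with $\tau_j=0$ for the first column. Encode $\mathbf x\in Z$ as follows.

- If $\tau_j\ge H$, store all bits of $x_j$ in their own positions.
- If $\tau_j<H$, store the first $\tau_j$ bits of $x_j$ in their own positions, and store the $\rho$ bits of $\operatorname{rank}_j(\mathbf x)$ in the tail of column $j$.

The set $U$ of positions used depends on $T$ and on the order, but not on $\mathbf x$. Call a used position *literal* if it stores a bit of $\mathbf x$ rather than a bit of a rank.

The encoding is injective, because the columns can be recovered in order. Indeed, suppose that the columns preceding $i$ are known. For every column $j$ following $i$ we have $\tau_j\ge T_{ij}$, so the first $T_{ij}$ bits of $x_j$ are stored. We therefore know $\mathbf x$ on the part of $A_i$ outside column $i$. The value $x_i$ is either stored in full or determined by its rank.

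Let $U_i$ consist of the used positions in column $i$ and the literal positions in $A_i$. The restriction of a code word to $U_i$ is a function of the restriction of $\mathbf x$ to $A_i$, so it takes at most $Q$ values. Applying (3) to the set of code words gives

$$\log|Z|\le\mu D\log Q+\sum_{e\in U}\big(1-\mu\,d(e)\big)^+,\tag{6}$$

where $d(e)=\kappa(e)$ if $e$ is literal, and $d(e)=1$ otherwise.

Now average (6) over all orders. A head position $e=(j,s)$ is used if and only if $\tau_j\ge s$, and it is then literal. This happens exactly when $j$ is not the first of the $\kappa(e)$ columns $i$ with $e\in A_i$. That event has probability $1-1/\kappa(e)$, so the average contribution of $e$ is $\psi(\kappa(e))$.

A tail position $e=(j,s)$ always contributes at most $1-\mu$. If $\kappa(e)\ge2$, some $i\ne j$ has $T_{ij}\ge s>H$. With probability $\frac12$, this $i$ precedes $j$. In that case $e$ is literal and contributes at most $1-2\mu$. Adding these estimates gives (5). □

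### 4.4 Summation over the types

There are at most $L^{D^2}$ types, and multiplying by this number would cost a polylogarithmic factor. We avoid the loss by showing that few types come close to the worst case.

Take $\mu=1/g^2$ and $\lambda=(1-1/g)^2$. If $\mu\kappa\ge1$, then $\psi(\kappa)=0<\lambda$. Otherwise

$$\lambda-\psi(\kappa)=\frac1\kappa+\frac{\kappa}{g^2}-\frac2g=\frac{(\kappa-g)^2}{\kappa g^2}.$$

Thus $\psi(\kappa)\le\lambda$, with equality only for $\kappa=g$. Let $\delta>0$ be the minimum of $\mu/2$ and the numbers $\lambda-\psi(\kappa)$ for $\kappa\in\{1,\dots,D\}\setminus\{g\}$.

Call a head position *exceptional* if $\kappa(e)\ne g$, and a tail position *exceptional* if $\kappa(e)\ne1$. If $T$ has $\nu$ exceptional positions, then (5) gives

$$|Z|\le2^{-\delta\nu}\Big(2^\rho\,2^{\lambda H}\,(Q/2^\rho)^\mu\Big)^D.\tag{7}$$

Consider an entry $T_{ij}$ of such a type, with $i\ne j$.

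If $T_{ij}>H$, the positions $(j,H+1),\dots,(j,T_{ij})$ lie in both $A_i$ and $A_j$. They are all exceptional, so $T_{ij}\le H+\nu$.

If $T_{ij}\le H$, then $\kappa(j,s)>\kappa(j,s')$ whenever $s\le T_{ij}<s'\le H$. This is because every set $A_{i'}$ containing $(j,s')$ contains $(j,s)$, while $A_i$ contains $(j,s)$ but not $(j,s')$. The two values cannot both equal $g$. So either the first $T_{ij}$ positions of column $j$ are all exceptional, or the next $H-T_{ij}$ are.

In all cases, $T_{ij}\le\nu$ or $|T_{ij}-H|\le\nu$. Each entry therefore has at most $3\nu+1$ possible values, and at most $(3\nu+1)^{D^2}$ types have exactly $\nu$ exceptional positions. Summing (7) over all types gives (4) with

$$C=\sum_{\nu\ge0}(3\nu+1)^{D^2}2^{-\delta\nu}<\infty .$$

This completes the proofs of Propositions 4 and 3.

## 5 Generalizations

The integrality of $\gamma$ in Proposition 2 is necessary for attaining the harmonic-mean exponent. Between consecutive integers, the function $\gamma/(\gamma+1)$ can be replaced by its chord, at the cost of a logarithmic factor.

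**Proposition 7.** *Fix $n$ and $\gamma\ge1$, and let $k=\lfloor\gamma\rfloor$. If $p\ge2$ and $q\le p^\gamma$, then*

$$N_0=O\big(p^{2n\varphi(\gamma)}\log^{4n^2}p\big),\qquad \varphi(\gamma)=\frac{k}{k+2}+\frac{\gamma}{(k+1)(k+2)} .$$

*If $\gamma$ is not an integer, then $\varphi(\gamma)<\gamma/(\gamma+1)$.*

*Proof.* Use the representation of Section 4.1 with $\rho=0$ and $L=\lfloor\log p\rfloor+1$, and apply Proposition 6 with $\mu=1/((k+1)(k+2))$. The function $(1-1/\kappa)(1-\mu\kappa)$ is concave, and equals $k/(k+2)$ at both $\kappa=k+1$ and $\kappa=k+2$. Hence $\psi(\kappa)\le k/(k+2)$ for all positive integers $\kappa$. Each of the at most $L^{4n^2}$ types thus has $O(p^{2n\varphi(\gamma)})$ vectors.

For fixed $k$, the expression for $\varphi$ is linear in $\gamma$ and agrees with the strictly concave function $\gamma/(\gamma+1)$ at $k$ and $k+1$. This gives the last claim. □

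We do not determine the exact exponent for non-integer $\gamma$, or when $\gamma+1$ does not divide $2n$.

The upper bounds also apply outside data analysis. Taking the zeros of an array as positive points, Proposition 3 shows that an $n$-dimensional 0-1 array of side $k$ with at most $k^\gamma$ ones has $O(k^{2n\gamma/(\gamma+1)})$ maximal all-zero boxes. This is a sparse counterpart of the bound in [10].

Similarly, let the obstacles be the exponent vectors of the generators of a monomial ideal in $D$ variables. A monomial with exponent vector $\mathbf y$ is a nonzero socle element of the quotient exactly when $\mathbf y+\mathbf 1$ is blocked and has depth zero. For fixed $D$ and $\gamma\ge1$, an ideal with at most $k^\gamma$ generators and all exponents at most $k$ therefore has $O(k^{D\gamma/(\gamma+1)})$ socle monomials. The bounds derived in [3] from the Upper Bound Theorem for polytopes take no account of the size of the exponents.

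## 6 An application to maximum box algorithms

Throughout this section, $n$ is fixed and $m=p+q$.

### 6.1 Enumeration

The blocked vectors of depth at most $r$ in $\Gamma$ can be listed by inserting the negative points one at a time. With only the artificial obstacles present, the list consists of $(k_1,\dots,k_D)$.

Suppose that an obstacle $\mathbf b$ is inserted, and that $\mathbf x$ belongs to the new list but not to the old one. Then $\mathbf b$ is the only obstacle blocking $\mathbf x$ in some direction $i$, and it blocks $\mathbf x$ in no other direction. Increase $x_i$ until an old obstacle blocks direction $i$, which happens at the latest when $x_i=k_i$. The depth with respect to the old obstacles is unchanged, and the other directions remain blocked. We thus reach a vector of the old list.

Every new vector is therefore obtained from an old one by replacing a single coordinate with that of $\mathbf b$. Each old vector gives $D+1$ candidates, itself included, and each candidate can be tested in $O(m)$ operations. Duplicates are removed by sorting. All intermediate lists obey (4). By Proposition 1 and Section 4.1, the final list represents an optimal box whenever some spanned box is feasible. We obtain:

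**Proposition 8.** *Under the hypotheses of Proposition 3, the weighted maximum $r$-homogeneous box problem can be solved with $O\big(m^2R^{2n}t^{2n\gamma/(\gamma+1)}\big)$ arithmetic operations and comparisons.*

We do not claim that this time is optimal, since an algorithm need not enumerate its candidates. For the related problem of finding an empty box of largest volume, Chan [5] improves on enumeration by working with the union of orthants without constructing it; the size of that union is bounded in [4].

### 6.2 Branch-and-bound

We recall what is needed from [9, Section 5]. A subproblem confines each face to an interval, and *covers* the homogeneous boxes obeying these restrictions. The outermost allowed faces form its *outer box* $B_0$, which is always spanned.

If $B_0$ is homogeneous, the subproblem is a leaf. Otherwise, one may branch on a negative point $\mathbf a\in B_0$. The $2n$ *sides* of $\mathbf a$ are the sets of positive points of $B_0$ lying strictly below, or strictly above, $\mathbf a$ in one coordinate. Each child corresponds to a side, which spans its outer box. Every spanned box covered by the parent is covered by a feasible child [9, Proposition 3].

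Three upper bounds are proposed in [9, (12)–(14)]. For unit weights and a non-homogeneous outer box, they are as follows.

- The *counting bound* is $|B_0\cap X^+|-1$.
- The *strong branching bound* is the minimum, over negative points $\mathbf a\in B_0$, of the largest size of a side of $\mathbf a$. Sides of infeasible children may be ignored.
- The *linear programming bound* gives each face a probability distribution on its allowed values. For every negative point, the probabilities with which the $2n$ faces cut it off must sum to at least 1. A positive point earns the minimum, over the faces, of the probability that the face does not cut it off. The bound is the largest possible total earned.

We allow a subproblem to be pruned whenever its bound is less than the optimal value plus 1. This includes pruning against any incumbent.

**Proposition 9.** *Consider the data sets of Proposition 2 with $r=0$, so that $q=\Theta(p^\gamma)$. For every choice of branching points, coordinate orders and queue discipline, the method of [9] generates*

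*(i) $\Omega(p^{2n-M})$ subproblems if it uses only the counting and strong branching bounds;*

*(ii) $\Omega(p^{2n-2M})$ subproblems if it also uses the linear programming bound.*

*For $\gamma=n-1$, these numbers are $\Omega(p^{2n-2})$ and $\Omega(p^{2n-4})$.*

*Proof.* Let $\mathrm{OPT}=1+Mt$, and recall that $p=\Theta(t)$. Each of the $\Theta(t^{2n-M})$ boxes (2) is covered by a leaf. We bound how many one leaf can cover.

A homogeneous outer box contains at most $\mathrm{OPT}$ positive points, and hence at most one box (2).

Suppose that a leaf is pruned by the strong branching bound, attained at $\mathbf a$. The positive points of a covered box (2) lie in a side of $\mathbf a$ belonging to a feasible child. That side has at most $\mathrm{OPT}$ points, so it spans the box. The leaf therefore covers at most $2n$ boxes (2).

Since $B_0$ is spanned and contains $\mathbf a$, every side misses a positive point of $B_0$. The counting bound is thus never smaller than the strong branching bound, and (i) follows.

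Now consider a leaf pruned by the linear programming bound and covering some box (2). For each $f$, the values of $x_f$ in $\{0,\dots,t\}$ that the leaf allows form an interval $[\alpha_f,\beta_f]$. Call $f$ *loose* in $\mathbf x$ if $\alpha_f+2\le x_f\le\beta_f-2$.

We claim that a covered box (2) cannot have three loose indices $f_1,f_2,f_3$ in one group $G$. Suppose that it does, and put $\mathbf y=\mathbf x-2\mathbf e_{f_1}$. Let each of these three faces take the extents $y_f$ and $y_f+2$ with probability $\frac12$ each, and let every other face take the extent $y_f$. All these values are allowed. The total earned is 1 plus the sum of the expected extents, which is

$$\mathrm{OPT}-2+3=\mathrm{OPT}+1 .$$

This solution is feasible. A negative point of another group is cut off by a face of that group, since those faces are as in $B(\mathbf x)$. For a negative point $\langle\mathbf z\rangle$ of group $G$, round $\mathbf z$ up to an integer vector $\mathbf v$. Then

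$$\sum_{f\in G}(v_f-y_f)=(t+1)-(t-2)=3 .$$

If some $v_f$ exceeds the largest extent taken by face $f$, that face cuts the point off with probability 1. Otherwise, $v_f-y_f$ is at most 2 for the three chosen faces, and at most 0 for the others. So $v_f>y_f$ for at least two chosen faces, each of which cuts the point off with probability $\frac12$.

The leaf could then not have been pruned, which proves the claim.

An index that is not loose has at most four possible values. Each group has at most two loose indices, and its values sum to $t$. This leaves $O(t)$ possibilities per group. The leaf thus covers $O(t^M)$ boxes (2), and (ii) follows. □

### 6.3 Arbitrary algorithms

Let $0<\varepsilon<1$. Taking $g=2/\varepsilon$, $\rho=0$ and $L=\lfloor\log p\rfloor+1$ in (4), the procedure of Section 6.1 solves the maximum box problem in time

$$O\big(p^{(2-\varepsilon)n}\,m^{\varepsilon^2n/2+2}\big).$$

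The coefficient 2 in $p^{2n}$ can thus be lowered, at the price of a power of $m$ whose exponent grows linearly in $n$.

A price of this kind is unavoidable under the Strong Exponential Time Hypothesis (SETH). This hypothesis states that for every $\eta>0$ there is a $k$ for which $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$.

We use the sparsification lemma [14]. For all $k$ and $\eta>0$ there is a constant $C'$ such that every $k$-CNF formula on $N$ variables can be written, in time $2^{\eta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N}$ $k$-CNF formulas with at most $C'N$ clauses each. The use of one negative point to forbid a combination of choices follows [11].

**Proposition 10.** *Assume SETH. For every $0<\varepsilon<1$ there is a $\beta>0$ such that, for infinitely many $n$, the maximum box problem in $\mathbb R^n$ cannot be solved in time $O(p^{(2-\varepsilon)n}m^{\beta n})$.*

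*Proof.* Choose an integer $g\ge2$ with $(1-\varepsilon/2)\,g/(g-1)\le1-\varepsilon/4$. Choose $k$ so that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon/16)N})$, and put $\beta=\varepsilon/(8kg)$. Let $C'$ be the sparsification constant for $k$ and $\eta=\varepsilon/32$.

Let $n$ be a sufficiently large multiple of $g$, and suppose that the stated running time is achievable. In Section 3 take $\gamma=g-1$ and $r=0$. The $M=2n/g$ groups then form *opposite* pairs, and distinct groups that are not opposite use disjoint coordinates.

Given a $k$-CNF formula, sparsify it and treat each resulting formula as follows. Split the variables into $M$ parts of size at most $\lceil N/M\rceil$, and assign the parts bijectively to the groups. Under a random bijection, two given parts become opposite with probability $1/(M-1)$. By trying all $M!$ bijections, we find one for which at most $k^2C'N/(M-1)$ clauses meet two opposite groups.

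For large $n$, these clauses involve at most $\varepsilon N/32$ variables. Try all assignments to those variables, simplify, and discard any case with an empty clause. Altogether we obtain at most $2^{\varepsilon N/16}$ formulas, in which no clause meets two opposite groups.

For each of these formulas, take the data set of Section 3 with the least $t$ for which $|\Delta_G|\ge2^{\lceil N/M\rceil}$. Map each $\Delta_G$ onto the set of truth assignments of its part. For every clause, consider all choices of vectors $\mathbf y_G\in\Delta_G$, one for each group the clause meets, that falsify it. For each such choice add the negative point

$$\sum_G\sum_{f\in G}\big(y_f-\tfrac12\big)^+\mathbf d_f ,$$

where the outer sum runs over the groups met by the clause.

These groups use disjoint coordinates. A box (2) therefore contains the new point if and only if $\mathbf x_G\ge\mathbf y_G$ for each of them, which means $\mathbf x_G=\mathbf y_G$. Consequently, the optimal value remains $1+Mt$ if and only if the formula is satisfiable.

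The instance has $p=O(2^{N/(M(g-1))})$ and $m=O(N2^{kN/M})$, and is built in time $2^{kN/M}\mathrm{poly}(N)$. Since $n/M=g/2$,

$$p^{(2-\varepsilon)n}=O\big(2^{(1-\varepsilon/4)N}\big),\qquad m^{\beta n}\le2^{\varepsilon N/16}\,\mathrm{poly}(N).$$

For large $n$, all instances are thus built and solved in total time $2^{(1-\varepsilon/8)N}\mathrm{poly}(N)$. This contradicts the choice of $k$. □
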